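# When Is a Private Sanitisation Better than Ignoring the Data? Critical Budgets in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sanitiser can always ignore its input and publish a guess. We ask how large the privacy budget $\epsilon$ must be before some $\epsilon$-differentially private sanitisation has a smaller maximal expected error than the best guess. We characterise this *critical budget* for every compact data space and compute it for numerical, categorical and functional examples. Over all data and output sets in $k$-dimensional normed spaces, its largest value is $k\log 3$, up to an exponentially small error. For Euclidean distance, its largest value is the logarithm of the kissing number, up to $O(\log k)$. If every vector is a permitted output, the largest value falls to $k\log 2+O(\log k)$. In that setting we also classify the norms for which every positive budget is useful, and show that the supremum norm is a worst norm in the plane but in no higher dimension.

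## 1 Introduction

### 1.1 Background

Differential privacy [4] limits the influence of any one record on a published output, and the budget $\epsilon$ sets the limit. One way to achieve it, going back to randomised response [16], is to publish a perturbed copy of every record. Holohan, Leith and Mason [7] study such sanitisations for records in a compact subset $D$ of an arbitrary metric space $U$. They measure accuracy by the expected distance between a record and its published version, maximised over records.

For pure privacy, they prove that this error is at least $\operatorname{diam}(D)/(2(1+e^\epsilon))$. For $m+1$ categories with the discrete metric, they find the optimum $m/(m+e^\epsilon)$. Both expressions decrease strictly from $\epsilon=0$, which suggests that any sacrifice of privacy buys some accuracy. This turns out to be false, even for small finite spaces. We therefore ask: *how much privacy must be given up before a sanitisation can beat an output that ignores the data, and which features of the space determine the amount?*

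To our knowledge this threshold has not been studied. The closest exact results concern Hamming distortion, for which Kalantari, Sankar and Sarwate [10] optimise over sets of source distributions. A skewed source can make a constant output optimal at small budgets there, but the effect disappears in the worst case over records. Kairouz, Oh and Viswanath [9] identify extremal mechanisms for a class of utilities that excludes worst-case distortion (see [10]). The geometric theories of Hardt and Talwar [6] and of Boedihardjo, Strohmer and Vershynin [2] estimate optimal errors in related models up to constant or larger factors. Such estimates cannot tell whether the error has moved from its initial value.

Our answers involve two topics in convex geometry, kissing numbers [3, 5] and illumination [12, 14]. We point out the ideas borrowed from them as they arise.

### 1.2 Our Results

Write $\epsilon_c$ for the critical budget. Logarithms are natural.

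- We characterise $\epsilon_c$ in every metric space. Up to $\epsilon_c$, no sanitisation of a database improves on the worst-case average row error of guessing. Beyond it, one randomised yes/no answer per row suffices (Theorem 1).
- If $D\subseteq U$ lie in a $k$-dimensional normed space, then $e^{\epsilon_c}\le 3^k-1$. There is an example with $e^{\epsilon_c}\ge 3^k-(7/3)^k$ (Theorem 2).
- In Euclidean space, the largest value of $e^{\epsilon_c}$ is within a factor $O(k)$ of the kissing number (Theorem 3).
- When $U$ is the whole normed space, we determine exactly which norms give $\epsilon_c=0$ for all $D$ (Theorem 4).
- In the same setting $e^{\epsilon_c}\le k2^k-1$ for every norm (Theorem 5). The unit ball gives $2^k-1$ for the supremum norm and $(2-o(1))2^k$ for the oscillation norm (Example 3 and Theorem 6).

### 1.3 Structure of paper

Section 2 fixes the model. Section 3 gives the general criterion and some exact values. Section 4 treats arbitrary output sets in normed spaces, and Section 5 treats unrestricted outputs. Section 6 concludes.

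## 2 Preliminaries

We use three standard results. The first is part of Perron–Frobenius theory [8], and the second is Turán's theorem.

**Proposition 1.** *Let $A$ be a symmetric $N\times N$ matrix with nonnegative entries. Its spectral radius $\alpha(A)$ is an eigenvalue with a nonnegative eigenvector, which is positive if the graph of $A$ is connected. Moreover, $\alpha(A)$ is nondecreasing in the entries, and $\alpha(A)\ge N^{-1}\sum_{i,j}A_{ij}$.*

**Proposition 2.** *A graph on $s$ vertices whose independent sets have size at most $M$ has at least $\frac s2(\frac sM-1)$ edges.*

Throughout, $V$ is a real normed space of finite dimension $k\ge1$, with closed unit ball $B$ and unit sphere $\partial B$. For $u\in\partial B$, put
$$J(u)=\{f\in V^*:\|f\|=f(u)=1\}.$$
This set is nonempty, compact and convex. We call $u$ a *corner* if $J(u)$ has more than one element. The third result is the formula for directional derivatives of a norm [13, §23].

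**Proposition 3.** *For $u\in\partial B$ and $\theta\in V$, the quotient $(1-\|u-t\theta\|)/t$ increases, as $t\downarrow0$, to*
$$a(u,\theta):=\min_{f\in J(u)}f(\theta).$$

### 2.1 Database Model

We follow [7]. Permitted outputs form a metric space $(U,\rho)$ with its Borel $\sigma$-algebra. Records belong to a compact set $D\subseteq U$ with at least two points. A sanitisation assigns to each database $\mathbf d\in D^n$ a $U^n$-valued random variable $X_{\mathbf d}=(X^1_{\mathbf d},\dots,X^n_{\mathbf d})$. It is *$\epsilon$-private* if
$$\mathbb P(X_{\mathbf d}\in A)\le e^\epsilon\,\mathbb P(X_{\mathbf d'}\in A)$$
for all measurable $A$ and all $\mathbf d,\mathbf d'$ differing in one row.

We use the word *mechanism* for the case $n=1$. Applying an $\epsilon$-private mechanism independently to each row gives an $\epsilon$-private sanitisation [7, Theorem 5].

### 2.2 The Critical Budget

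Let
$$\mathcal E(\epsilon)=\inf\ \sup_{d\in D}\mathbb E\,\rho(X_d,d),$$
where the infimum is over $\epsilon$-private mechanisms. At $\epsilon=0$ the law of $X_d$ does not depend on $d$. We call such a mechanism *blind*, and write $R=\mathcal E(0)$. The triangle inequality gives
$$\tfrac12\operatorname{diam}(D)\le R\le\operatorname{diam}(D).\tag{1}$$

**Definition 1.** A budget $\epsilon$ is *useful* if $\mathcal E(\epsilon)<R$. The *critical budget* $\epsilon_c$ is the infimum of the useful budgets. We write $\Lambda=\Lambda(D,U)=e^{\epsilon_c}$.

**Example 1.** For $D=U$ with the discrete metric, the formula from [7] quoted above gives $\epsilon_c=0$.

**Remark.** The question concerns pure privacy. Under $(\epsilon,\delta)$-privacy with $\delta>0$, one can always beat $R$ by publishing the true record with probability $\delta$ and guessing otherwise.

## 3 A Criterion for Useful Budgets

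From now on we write $\lambda=e^\epsilon$, $s_+=\max(s,0)$ and
$$\phi(s)=s+(\lambda-1)s_+,\qquad h(d,y)=\phi\bigl(R-\rho(d,y)\bigr).$$
The function $\phi$ is increasing, convex and positively homogeneous. The score $h$ compares the output $y$ with the blind error, weighting gains by $\lambda$ and losses by $1$.

**Lemma 1.** *Let $\{X_d\}$ be an $\epsilon$-private mechanism with finite errors and finitely many distinct laws. Then there is a measure $\mu$, bounded above by each of these laws, such that*
$$R-\mathbb E\,\rho(X_d,d)\le\int h(d,y)\,\mu(dy)\qquad\text{for all }d\in D.$$

*Proof.* Let $P_d$ be the law of $X_d$. Take densities with respect to the sum of the distinct laws, and let $\mu$ have their minimum as its density. Privacy gives $\mu\le P_d\le\lambda\mu$. Apply the upper bound to the positive part of $R-\rho(d,\cdot)$ and the lower bound to its negative part. ∎

**Theorem 1.** *For every $\epsilon\ge0$ and $n\ge1$, the following are equivalent.*

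*(i) The budget $\epsilon$ is useful.*

*(ii) Some $\epsilon$-private sanitisation of $D^n$ satisfies $\sup_{\mathbf d}\mathbb E\,\frac1n\sum_i\rho(X^i_{\mathbf d},d_i)<R$.*

*(iii) For every Borel probability measure $\pi$ on $D$, there is $y\in U$ with $\int h(\cdot,y)\,d\pi>0$.*

*(iv) There is a finitely supported probability measure $\nu$ on $U$ with $\int h(d,\cdot)\,d\nu>0$ for every $d\in D$.*

*Proof.* (i)⇒(ii). Sanitise the rows independently.

(ii)⇒(iii). Let the supremum in (ii) be $R-2\eta$, where $\eta>0$. By compactness there is a Borel map $q:D\to D$ with finite range and $\rho(d,q(d))\le\eta$ for all $d$.

Given $\pi$, define a mechanism $Y_d$ as follows. Choose a row $i$ uniformly and put $q(d)$ in it. Fill the other rows independently from the image of $\pi$ under $q$. Sanitise this database and output row $i$.

This mechanism is a mixture of $\epsilon$-private mechanisms with weights independent of $d$, so it is $\epsilon$-private. It has finitely many laws. If $d$ has law $\pi$, the constructed database is independent of $i$. Hence the $\pi$-average of $\mathbb E\rho(Y_d,q(d))$ is at most $R-2\eta$, and that of $\mathbb E\rho(Y_d,d)$ is at most $R-\eta$. Lemma 1 and Fubini's theorem give $\iint h\,d\pi\,d\mu\ge\eta$, which implies (iii).

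(iii)⇒(iv). Suppose (iv) fails. Then the convex hull of the functions $h(\cdot,y)$ in $C(D)$ misses the open cone of strictly positive functions. By the Hahn–Banach theorem, some nonzero continuous functional is nonnegative on the cone and nonpositive on the hull. After scaling, it is a probability measure violating (iii).

(iv)⇒(i). By compactness, $\gamma=\min_d\int h(d,\cdot)\,d\nu$ is positive. Choose a blind law $\nu_0$ with maximal error at most $R+\gamma/(2\lambda)$. Put $g_d(y)=\lambda$ if $\rho(d,y)<R$, and $g_d(y)=1$ otherwise. Let $c_d=1+\lambda-\int g_d\,d\nu$, and give $X_d$ the law
$$P_d=\frac{g_d\,\nu+c_d\,\nu_0}{1+\lambda}.\tag{2}$$
Both $g_d$ and $c_d$ take values in $[1,\lambda]$, so the mechanism is $\epsilon$-private. Finally,
$$(1+\lambda)\bigl(\mathbb E\rho(X_d,d)-R\bigr)\le-\int h(d,\cdot)\,d\nu+c_d\frac{\gamma}{2\lambda}\le-\frac\gamma2 .\qquad∎$$

Condition (iv) holds for large $\lambda$ when $\nu$ is uniform on a finite $R/2$-net of $D$. It also survives a small decrease in $\lambda$. Thus $\epsilon_c$ is finite, and $\mathcal E(\epsilon)=R$ precisely when $0\le\epsilon\le\epsilon_c$.

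**Remark.** To run (2), draw a public candidate $y$ from $\nu$ and ask, by randomised response, whether it is closer than $R$ to the record. Publish $y$ if the answer is yes, and guess otherwise. Two-level likelihoods are familiar from [9], and one-bit reports about a public sample from Bassily and Smith [1].

Part (a) of the next result is a packing argument of the kind used in [6, 7].

**Corollary 1.** *Let $N\ge2$.*

*(a) If $D$ contains $N$ points at mutual distance $2R$, then $\Lambda\ge N-1$.*

*(b) Suppose that $t>0$ and $y_1,\dots,y_N\in U$, and that each $d\in D$ is within $R-t$ of some $y_i$ and within $R+t$ of all of them. Then $\Lambda\le N-1$.*

*Proof.* (a) An output at distance $R-t<R$ from one of the points is at distance at least $R+t$ from the others. So the uniform measure on the points violates (iii) at $\lambda=N-1$.

(b) The uniform measure on the $y_i$ satisfies (iv) whenever $\lambda t>(N-1)t$. ∎

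**Corollary 2.** *Suppose that $D=U$ is finite and that distinct points are at distance at least $R$. Let $A_{xy}=(\rho(x,y)/R-1)_+$. Then $\Lambda=\max(1,\alpha(A))$.*

*Proof.* The matrix of $h$ is $R(\lambda I-A)$. If $\lambda\le\alpha(A)$, the normalised eigenvector of Proposition 1 violates (iii). If $\lambda>\alpha(A)$, then $\pi^{\mathsf T}(\lambda I-A)\pi>0$ for every probability vector $\pi$, so (iii) holds. ∎

### 3.1 Examples

In these examples $U$ is a normed space, and $D$ is a symmetric set whose elements have maximal norm $1$. The constant output $0$ and (1) show that $R=1$.

**Example 2.** For the unit ball of $\ell_1^k$, we have $\Lambda=2k-1$. The lower bound comes from the points $\pm e_i$.

For the upper bound, use the outputs $\pm te_i$ with $t=1/(2k)$. If some coordinate of $d$ has modulus at least $t$, one output is at distance $\|d\|-t$. Otherwise, one is at distance at most $kt\le1-t$.

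**Example 3.** For the unit ball of $\ell_\infty^k$, we have $\Lambda=2^k-1$. Use the points $\{\pm1\}^k$ in Corollary 1(a), and the outputs $\{\pm\frac12\}^k$ in (b).

**Example 4.** Smart meter readings are modelled in [7] as elements of $U=C([0,T])$. Let $D$ consist of the $L$-Lipschitz functions with values in $[-1,1]$, where $L>0$. Then
$$\Lambda=2^s-1,\qquad s=\lfloor LT/2\rfloor+1.$$
Indeed, arbitrary signs at the times $0,2/L,\dots,2(s-1)/L$ can be interpolated within $D$, which gives the lower bound.

Since $T/s<2/L$, there is a continuous partition of unity $\chi_1,\dots,\chi_s$ supported on intervals of some length $\ell<2/L$. Put $t=(2-L\ell)/4$. On the $j$th interval, any $f\in D$ varies by at most $2-4t$. Its values there lie in $[-1+2t,1]$ or in $[-1,1-2t]$, so $|f-t\sigma_j|\le1-t$ on that interval for some sign $\sigma_j$. Hence the $2^s$ outputs $t\sum_j\sigma_j\chi_j$ satisfy Corollary 1(b).

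The critical budget therefore grows linearly with the observation period.

## 4 Restricted Outputs and Kissing Numbers

We now take $D\subseteq U\subseteq V$ with $U$ arbitrary. This covers the common requirement that a sanitised record be a valid record.

By Jensen's inequality, replacing a blind output by its mean in $V$ does not increase its error. As $V$ is finite-dimensional, $D$ therefore lies in a closed ball of radius $R$. Translation and scaling preserve $\Lambda$, so we may assume
$$R=1,\qquad D\subseteq B.\tag{3}$$

We first reduce upper bounds on $\Lambda$ to an inequality for two independent points.

**Lemma 2.** *Let $M\ge2$. If $\iint(1-\|x-y\|)_+\,d\pi\,d\pi\ge1/M$ for every probability measure $\pi$ on $B$, then $\Lambda(D,U)\le M-1$.*

*Proof.* Assume (3). Distances in $D$ are at most $2$, so
$$h(x,y)\ge(\lambda+1)(1-\|x-y\|)_+-1\qquad(x,y\in D).$$
If $\lambda>M-1$, then $\iint h\,d\pi\,d\pi>0$ for every $\pi$ on $D$. Thus Theorem 1(iii) holds, with $y\in D$. ∎

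The next lemma is a weighted form of the volume argument behind Hadwiger's bound $3^k-1$ on translative kissing numbers [5]. It measures how close the close pairs are, as Lemma 2 requires.

**Lemma 3.** *For every probability measure $\pi$ on $B$ and every $r>0$,*
$$\iint\Bigl(1-\frac{\|x-y\|}{r}\Bigr)_+d\pi\,d\pi\ge\Bigl(1+\frac2r\Bigr)^{-k}.$$

*Proof.* Let $K=\frac r2B$, and normalise volume so that $\operatorname{vol}K=1$. A line parallel to $v\ne0$ meets $K$ in a segment of length $\ell\le r$, measured in the norm. It meets $K\cap(K+v)$ in length
$$(\ell-\|v\|)_+\le\ell\,(1-\|v\|/r)_+.$$
Integrating over these lines gives $\operatorname{vol}(K\cap(K+v))\le(1-\|v\|/r)_+$. This also holds for $v=0$.

The function $F(z)=\pi(z+K)$ has integral $1$. It vanishes outside $(1+r/2)B$, which has volume $(1+2/r)^k$. By the Cauchy–Schwarz inequality,
$$(1+2/r)^{-k}\le\int F^2=\iint\operatorname{vol}\bigl((x+K)\cap(y+K)\bigr)\,d\pi\,d\pi .$$
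Combining the two estimates proves the lemma. ∎

**Remark.** With $r=2$, Lemma 3 says that two independent, identically distributed points of $B$ have mean distance at most $2(1-2^{-k})$. The vertices of the cube attain this value. It sharpens the estimate that Lakos [11] obtained from coverings.

**Theorem 2.** *For all $D\subseteq U\subseteq V$, we have $\Lambda(D,U)\le3^k-1$. For $D=U=\{-1,0,1\}^k\subset\ell_\infty^k$, we have $\Lambda\ge3^k-(7/3)^k$. Hence the supremum of $\epsilon_c$ in dimension $k$ is*
$$k\log3-O\bigl((7/9)^k\bigr).$$

*Proof.* The upper bound follows from Lemmas 2 and 3, with $r=1$.

In the example, $R=1$ and Corollary 2 applies. The matrix $A$ has entry $1$ for pairs at distance $2$, and entry $0$ elsewhere. Exactly $7^k$ of the $9^k$ ordered pairs are at distance at most $1$. Proposition 1 gives $\alpha(A)\ge(9^k-7^k)/3^k$. ∎

**Example 5.** Consider ten questions answered on the scale disagree, neutral, agree, and measure error by the largest change in any answer. If outputs must be valid questionnaires, then $10.90<\epsilon_c<10.99$. Even at $\epsilon=10$, no mechanism has a smaller maximal expected error than reporting "neutral" throughout.

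We turn to Euclidean distance. The kissing number $\tau_k$ is the largest number of unit vectors in Euclidean $\mathbb R^k$ with mutual distances at least $1$. It is at least $2k$, and it grows exponentially with $k$ [3].

**Theorem 3.** *With the supremum taken over all $D\subseteq U$ in Euclidean $\mathbb R^k$,*
$$\frac{\tau_k}{4(k+1)}\le\sup\Lambda(D,U)\le96k(\tau_k+1).$$

*Proof.* For the lower bound, let $X$ be a kissing configuration of size $\tau_k$, and take $D=U=X\cup\{0\}$. For every $y\ne0$, some $x\in X$ has $\langle x,y\rangle\le0$, since otherwise $-y/\|y\|$ could be added to $X$. Hence no ball of radius less than $1$ contains $X$. Since $0$ is a permitted output, $R=1$ and Corollary 2 applies.

Define a matrix indexed by $X$ by
$$E_{xy}=\mathbf 1_{x=y}+1-2\langle x,y\rangle.$$
Its diagonal vanishes. Off the diagonal, $0\le E_{xy}=\|x-y\|^2-1\le3A_{xy}$. As $E-I$ has rank at most $k+1$, we can select $\tau_k-k-1$ eigenvalues of $E$ equal to $1$. The trace is zero, so the other $k+1$ eigenvalues sum to $-(\tau_k-k-1)$. Therefore
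$$3\Lambda\ge\alpha(E)\ge\frac{\tau_k}{k+1}-1.$$
Adding the inequality $\Lambda\ge1$ gives the lower bound.

For the upper bound, put $\beta=(2k)^{-1/2}$ and $r=\sqrt{1-\beta^2}$. Let $Y\subset B$ have mutual distances at least $r$. In a closed ball of radius $r$, any two points of $Y$ other than the centre subtend an angle of at least $60^\circ$ at the centre. So the ball contains at most $\tau_k+1$ points of $Y$.

Let $\xi$ be uniform on the unit sphere. We have $\mathbb E\xi_1^2=1/k$ and $\mathbb E\xi_1^4\le3/k^2$, so the Paley–Zygmund inequality gives $\mathbb P(\xi_1^2\ge\beta^2)\ge1/12$. Thus each $x\in B$ satisfies $\langle x,\xi\rangle\ge\beta\|x\|$ with probability at least $1/24$. On that event, convexity in $\|x\|\in[0,1]$ gives
$$\|x-\beta\xi\|^2\le\|x\|^2-2\beta^2\|x\|+\beta^2\le\max(\beta^2,1-\beta^2)=r^2.$$
Taking the expected number of points of $Y$ within $r$ of $\beta\xi$, we obtain $|Y|\le M:=24(\tau_k+1)$.

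Now sample $s$ points independently from any $\pi$ on $B$, and join pairs at distance less than $r$. Apply Proposition 2, take expectations and let $s\to\infty$. This shows that two independent points are at distance less than $r$ with probability at least $1/M$. Since $1-r\ge1/(4k)$,
$$\iint(1-\|x-y\|)_+\,d\pi\,d\pi\ge\frac1{4kM}.$$
Lemma 2 completes the proof. ∎

## 5 Unrestricted Outputs and Corners of the Norm

In this section $U=V$. Under (3), a mechanism with error below $1$ on $B$ restricts to one on $D$. Hence
$$\Lambda(D,V)\le\Lambda(B,V)=:\Lambda(V),$$
and it is enough to study $D=B$.

Outputs may now lie arbitrarily close to the origin, so the criterion depends only on derivatives of the norm. For $u\in\partial B$, the set $\{f(\theta):f\in J(u)\}$ is an interval. Let $w(u,\theta)$ be its length and $m(u,\theta)$ its distance from $0$.

**Lemma 4.** *For $D=B$ and $U=V$, the following are equivalent.*

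*(a) The budget $\epsilon$ is useful.*

*(b) For every probability measure $\pi$ on $\partial B$, some $\theta$ satisfies $\int\phi(a(\cdot,\theta))\,d\pi>0$.*

*(c) For every probability measure $\pi$ on $\partial B$, some $\theta$ satisfies*
$$(\lambda-1)\int m(\cdot,\theta)\,d\pi>\int w(\cdot,\theta)\,d\pi.$$

*Proof.* If $\pi$ gives mass to the interior of $B$, then $y=0$ satisfies Theorem 1(iii). For $u\in\partial B$, Proposition 3 shows that $h(u,t\theta)/t$ increases to $\phi(a(u,\theta))$ as $t\downarrow0$. Monotone convergence now gives (a)⇔(b).

If the interval above is $[a,b]$, then $a(-u,\theta)=a(u,-\theta)=-b$, and
$$\phi(a)+\phi(-b)=(\lambda-1)m-w.$$
Applying (b) to the symmetrisation of $\pi$ gives (c). Conversely, if $\theta$ satisfies (c), then $\theta$ or $-\theta$ satisfies (b). ∎

We can now identify the norms with a positive critical budget.

**Theorem 4.** *We have $\Lambda(V)>1$ if and only if some nonzero subspace $W\subseteq V^*$ is spanned by the differences $f-f'$ of endpoints of segments $[f,f']$ contained in the unit sphere of $W$.*

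*Proof.* By Lemma 4, $\Lambda(V)>1$ exactly when there are $\pi$ and $c>0$ with
$$\int w(\cdot,\theta)\,d\pi\ge c\int m(\cdot,\theta)\,d\pi\qquad\text{for all }\theta.\tag{4}$$

Suppose $W$ exists, and choose finitely many such segments $[f_i,f_i']$ whose differences span it. The midpoint of the $i$th segment takes the value $1$ at some $u_i\in\partial B$, so $f_i,f_i'\in J(u_i)$. Each $f_i$ is a linear combination of the differences. Hence, for some $C>0$ and all $\theta$,
$$\sum_im(u_i,\theta)\le\sum_i|f_i(\theta)|\le C\sum_i|(f_i-f_i')(\theta)|\le C\sum_iw(u_i,\theta).$$
The uniform measure on the $u_i$ satisfies (4).

Conversely, assume (4). Each $w(u,\cdot)$ is a seminorm, so $Z=\{\theta:\int w(\cdot,\theta)\,d\pi=0\}$ is a subspace. Let $W$ be its annihilator. For $\theta\in Z$, (4) gives $w(u,\theta)=m(u,\theta)=0$ for almost every $u$. Applying this to a basis of $Z$ shows that $J(u)\subseteq W$ for almost every $u$. In particular $W\ne\{0\}$.

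Suppose $\theta$ is annihilated by all the differences in the statement. For almost every $u$, the set $J(u)$ is a convex subset of the unit sphere of $W$, so $w(u,\theta)=0$. Thus $\theta\in Z$. It follows that the differences span $W$. ∎

**Example 6.** A norm without corners has no nondegenerate segments on its dual sphere. So every positive budget is useful for every $D$ in $\ell_p^k$, $1<p<\infty$. The large Euclidean thresholds of Theorem 3 are thus due entirely to the restriction on outputs.

Corners alone do not force a threshold. In the plane, Theorem 4 gives $\Lambda(V)>1$ precisely when $B$ has at least four corners. A lens, which has two, has critical budget zero.

Next we bound $\Lambda(V)$ for all norms. The use of a uniform point of $B$ comes from the bound $2^k$ on the fractional illumination number of a symmetric body [12].

**Theorem 5.** *For every $V$, we have $\Lambda(V)\le k2^k-1$. If $k=2$, then $\Lambda(V)\le3$.*

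*Proof.* Let $\theta$ be uniform in $B$. Fix $u\in\partial B$ and $0<t<1$. The ball $\frac{1+t}2u+\frac{1-t}2B$ lies in $B$, and every $f\in J(u)$ is at least $t$ on it. This ball and its negative are disjoint, so
$$\mathbb P\bigl(m(u,\theta)\ge t\bigr)\ge2\Bigl(\frac{1-t}2\Bigr)^k,\qquad \mathbb E\,m(u,\theta)\ge\frac{2^{1-k}}{k+1}.$$
The interval defining $m$ and $w$ lies in $[-\|\theta\|,\|\theta\|]$, whence $w+2m\le2\|\theta\|$. As $\mathbb E\|\theta\|=k/(k+1)$,
$$\mathbb E\bigl[(\lambda-1)m-w\bigr]\ge\frac{2}{k+1}\bigl((\lambda+1)2^{-k}-k\bigr).$$
This is positive when $\lambda>k2^k-1$. Integrating in $u$ verifies Lemma 4(c).

Now let $k=2$ and $\lambda>3$. Since $m$ and $w$ are even in $u$, we may assume that $\pi$ is symmetric. For corners $u$, the sets $J(u)$ are segments of the dual unit circle with disjoint relative interiors. In particular there are countably many corners.

If no corner has positive mass, then $\int w\,d\pi=0$ for all $\theta$, while $\int m\,d\pi>0$ for one of any two basis vectors.

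Otherwise, let $\theta$ be a corner of largest mass $p$. The points $\pm\theta$ give $\int m\,d\pi\ge2p$. The function $f\mapsto f(\theta)$ has total variation $4$ around the dual unit circle, so $\int w\,d\pi\le4p$. In both cases Lemma 4(c) holds. ∎

**Remark.** The coverings used by Swanepoel [14] to bound Bezdek's illumination parameter would give only $\Lambda(V)=O(2^kk^2\log k)$ through Theorem 1(iv).

By Example 3 and Theorem 5, the supremum norm has the largest critical budget when $k\le2$. This fails in every higher dimension. Consider scores that matter only up to a common shift, with the *oscillation norm*:
$$V_k=\mathbb R^{k+1}/\mathbb R(1,\dots,1),\qquad\|x\|=\max_ix_i-\min_ix_i.$$
This space also appears in Cieslik's conjecture on Steiner trees (see [15]). Let $G_k$ be the graph on the nonempty proper subsets of $\{1,\dots,k+1\}$ in which two sets are adjacent when neither contains the other.

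**Theorem 6.** *The value $\Lambda(V_k)$ is the largest adjacency eigenvalue of $G_k$. It equals $(2-o(1))2^k$, and it exceeds $2^k-1$ for every $k\ge3$.*

*Proof.* The singletons are mutually adjacent, and every vertex is adjacent to a singleton. So $G_k$ is connected. Let $A$ be its adjacency matrix, let $\alpha=\alpha(A)\ge1$, and let $p$ be the positive eigenvector with sum $1$.

Differentiating the norm shows that $a(u,\theta)$ is the minimum of $\theta$ over the coordinates where $u$ is largest, minus its maximum over those where $u$ is smallest. In particular,
$$a(\mathbf 1_S,\theta)=\min_{i\in S}\theta_i-\max_{i\notin S}\theta_i.\tag{5}$$
For $\theta=\mathbf 1_T$, this is $1$ if $S=T$, it is $-1$ if $S$ and $T$ are adjacent, and it is $0$ otherwise. Hence
$$\phi\bigl(a(\mathbf 1_S,\mathbf 1_T)\bigr)=(\lambda I-A)_{ST}.$$

Suppose $\lambda>\alpha$. Given a unit vector $u$, let $S$ be the set of coordinates where it is largest. Then $a(u,\cdot)\ge a(\mathbf 1_S,\cdot)$, so
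$$\sum_Tp_T\,\phi\bigl(a(u,\mathbf 1_T)\bigr)\ge(\lambda-\alpha)p_S>0.$$
Integrating in $u$ verifies Lemma 4(b).

Suppose instead that $\lambda=\alpha$. Given $\theta$, put $T_t=\{i:\theta_i>t\}$ for $\min_i\theta_i\le t<\max_i\theta_i$. By (5), $a(\mathbf 1_S,\theta)=\int a(\mathbf 1_S,\mathbf 1_{T_t})\,dt$. Since $\phi$ is convex and positively homogeneous,
$$\sum_Sp_S\,\phi\bigl(a(\mathbf 1_S,\theta)\bigr)\le\int\sum_Sp_S(\alpha I-A)_{ST_t}\,dt=0.$$
Thus Lemma 4(b) fails, and $\Lambda(V_k)=\alpha$.

Finally, put $s=k+1$. There are $2\cdot3^s-2^s$ ordered comparable pairs of subsets, including all pairs that involve the empty or the full set. Proposition 1 gives
$$\frac{4^s-2\cdot3^s+2^s}{2^s-2}\le\alpha\le2^s-2,$$
so $\alpha=(2-o(1))2^k$. The left side exceeds $2^k-1$ exactly when
$$\tfrac124^s-2\cdot3^s+3\cdot2^s-2>0.$$
This expression equals $12$ at $s=4$. It is positive for $s\ge5$ because $(4/3)^5>4$. ∎

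## 6 Concluding Remarks

The optimal error of a private sanitisation can remain exactly at its blind value over a long interval of budgets. We have characterised the end of that interval for every compact data space. With arbitrary output sets in dimension $k$, the longest interval has length $k\log3$ up to an exponentially small error, and its Euclidean counterpart is governed by the kissing number. With unrestricted outputs, the interval is produced by corners of the norm, in the sense made precise by Theorem 4.

Two questions remain. For unrestricted outputs we have placed the largest critical budget between $(k+1)\log2-o(1)$ and $k\log2+\log k$. We have not closed this additive gap, and we do not know whether the oscillation norm is extremal. Our results also locate only the first improvement in worst-case error. How quickly the error falls beyond that point is a separate problem.
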